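# A Square-Root Law for the Expressiveness of Iterative Graph Similarity and Nonexpansive Message Passing on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

Iterative graph similarity compares two atoms by optimally assigning their neighbors, recursively, with weight $\alpha$. The standard iteration runs for on the order of $H=1/(1-\alpha)$ steps, each reaching one bond further. We prove that on undirected graphs with $n$ vertices and bounded degree, $O(\sqrt{H\log n})$ rounds of color refinement already determine the similarity to any fixed precision. This holds for all vertex and edge kernels that take values in $[0,1]$ and equal 1 on identical labels. For $24\log_2 n\le H\le n$, this order is attained with the Dirac edge kernel on graphs of maximum degree three. A corresponding law holds for every message passing scheme that is nonexpansive with respect to an average over neighbors, in any norm and dimension. Up to error $\varepsilon$, its $L$ layers can be replaced by $O(\sqrt{L\log(nL)\log(n/\varepsilon)})$ rounds of anonymous communication and a local computation. The saving is in rounds, not in total running time.

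## 1. INTRODUCTION

Many methods for comparing molecules work directly on the molecular graph and rest on one recursive idea: two atoms are alike if their neighbors can be paired into atoms that are alike. Rupp, Proschak, and Schneider [1], building on optimal assignment kernels [2], turned this idea into a fixed point equation with a weight $0<\alpha<1$. Bisimulation metrics [3] and the Weisfeiler–Lehman distance [4] obey closely related recursions.

Raising $\alpha$ costs time. The iteration bound in [1] grows like $H=1/(1-\alpha)$, and Section 3.4 of that paper argues that the extra work should buy discriminative power. How much does it buy? The natural yardstick is color refinement, which underlies the Weisfeiler–Lehman kernels [5]. Its round $t$ records everything that $t$ rounds of message passing can see, and suitable $t$-layer neural networks match it exactly [6, 7]. It can keep finding new distinctions for linearly many rounds [8]. The known comparison is therefore one round per iteration, which suggests that the similarity sees to depth $H$.

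A square root is familiar in two neighboring situations. First, $L$ steps of a linear symmetric iteration can be approximated by a Chebyshev polynomial of degree about $\sqrt L$ [9]; see [10] for a recent application to graph filters. This argument does not survive a maximization or another nonlinearity between the steps. Second, a reversible random walk travels only about $\sqrt{L\log n}$ edges in $L$ steps [11, 12], and commute times similarly limit the interaction of distant features in neural networks [13]. These results concern distance in the graph. Vertices of equal color need not have isomorphic neighborhoods, however, and the walk on pairs of vertices that an assignment defines need not be reversible.

We show that the square root nevertheless holds for the nonlinear iterations, on every undirected graph. If two vertices in graphs with $N$ vertices in total agree for $r$ rounds, their similarities to all other vertices differ by at most a polynomial in $N$ times
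$$\exp\Big(-\frac{r}{4\sqrt{H\log_2N}}\Big).$$
For whole graphs of bounded degree, the polynomial factor becomes a constant. The proof combines Hopcroft's observation that an element can fall into the smaller half of its class only logarithmically often [14] with an energy estimate for a single reversible walk. The logarithm in the exponent is necessary when degrees are unrestricted, so the bound has a different form from that of [11, 12].

Section 2 proves the law, extends it to nonexpansive message passing, and gives an algorithm that uses the reduced number of rounds. Section 3 gives matching lower bounds, and Section 4 concludes.

## 2. METHOD

**2.1. Iterative Similarity and Color Refinement.** Graphs are finite, simple, and undirected, have no isolated vertices, and carry vertex and edge labels. They need not be connected. The kernels $k_v$ and $k_e$ depend only on labels, take values in $[0,1]$, and equal 1 on identical labels. All parametrizations tested in [1] have these properties. By Theorem 1 of [1], the equation
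$$X(u,z)=(1-\alpha)k_v(u,z)+\frac{\alpha}{\max(\deg u,\deg z)}\max_{\pi}\sum_{(u',z')\in\pi}X(u',z')\,k_e(uu',zz')\tag{1}$$
has a unique solution, to which its iteration converges at rate $\alpha$. Here $\pi$ ranges over matchings between the neighbors of $u$ and those of $z$. We have $0\le X\le1$, and the identity assignment gives $X(u,u)=1$. The graph similarity $k_a(G,G')$ is the largest sum of $X$ over a matching between the vertices of $G$ and $G'$.

We also need weighted graphs. A *network* is a finite set $V$ of labeled vertices with weights $w_a(u,v)=w_a(v,u)\ge0$ for each of finitely many edge labels $a$. Loops are allowed, and we require $W(u)=\sum_{a,v}w_a(u,v)>0$. Put
$$P_a(u,v)=\frac{w_a(u,v)}{W(u)},\qquad P=\sum_aP_a,\qquad \mu(u)=\frac{W(u)}{\sum_vW(v)}.$$
The matrix $P$ is self-adjoint, with norm 1, for the inner product $\langle f,h\rangle=\sum_u\mu(u)f(u)h(u)$. A graph is a network with unit weights, in which we append the degree to each vertex label. Two networks are compared inside their disjoint union.

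A *step* from $u$ is a random pair $(a,u')$ drawn with probability $P_a(u,u')$. The color $c_0(u)$ is the label of $u$, and
$$c_{t+1}(u)=\big(c_t(u),\ \text{the law of }(a,c_t(u'))\big).$$
On graphs this is ordinary color refinement, started from labels and degrees. The *level* $\ell(u,v)$ is the first $t$ with $c_t(u)\ne c_t(v)$, or $\infty$ if there is none.

A *matched step* from $(u,v)$ is a random triple $(a,u',v')$ such that $(a,u')$ is a step from $u$ and $(a,v')$ is a step from $v$. If $c_t(u)=c_t(v)$ with $t\ge1$, there is a matched step for which $c_{t-1}(u')=c_{t-1}(v')$ always holds. In a graph, it can be chosen uniformly from a bijection between the neighbors.

[For Dirac kernels, eq 1 shows that $X(u,v)=1$ exactly when $\ell(u,v)=\infty$, whatever the value of $\alpha$. Expressiveness thus depends on $\alpha$ only through the margin of separation.]

**2.2. A Potential for Pairs of Vertices.** The first lemma concerns one walk and an arbitrary sequence of sets with bounded overlap.

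**Lemma 1.** *Let $\kappa\ge1$ and $q=\frac12\sqrt{(1-\alpha)/\kappa}$. Let $A_2,\dots,A_R$ be subsets of a network such that each vertex lies in at most $\kappa$ of them. There are functions $1=g_1\le g_2\le\dots\le g_R$ with*

(i) $\alpha Pg_t\le g_t$ *everywhere,*

(ii) $\alpha Pg_{t-1}\le(1-q)g_t$ *on $A_t$, for $t\ge2$,*

(iii) $\|g_R\|^2\le2$.

*Proof.* Given $g_{t-1}$, let $g_t$ be the solution of
$$g_t=\max\Big\{g_{t-1},\ \alpha Pg_t,\ \mathbf 1_{A_t}\frac{\alpha Pg_{t-1}}{1-q}\Big\}.\tag{2}$$
It exists because the right side is an $\alpha$-contraction in $g_t$ for the maximum norm. Monotonicity, (i), and (ii) are immediate.

The form $B(f,h)=\langle f,(I-\alpha P)h\rangle$ is symmetric and satisfies $B(f,f)\ge(1-\alpha)\|f\|^2$. Put $\delta=g_t-g_{t-1}\ge0$ and $\nu=g_t-\alpha Pg_t\ge0$. Then
$$B(g_t,g_t)-B(g_{t-1},g_{t-1})=2B(\delta,g_t)-B(\delta,\delta)\le2\langle\delta,\nu\rangle.$$

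Suppose $\delta(u)\nu(u)>0$. Neither of the first two terms of eq 2 attains the maximum at $u$. Hence $u\in A_t$ and $\alpha Pg_{t-1}(u)=(1-q)g_t(u)$. Both $g_{t-1}(u)$ and $\alpha Pg_t(u)$ are at least $\alpha Pg_{t-1}(u)$, so both $\delta(u)$ and $\nu(u)$ are at most $q\,g_t(u)$. Therefore
$$\langle\delta,\nu\rangle\le q^2\sum_{u\in A_t}\mu(u)g_R(u)^2.$$
Summing over $t$ and using $B(1,1)=1-\alpha$ gives
$$(1-\alpha)\|g_R\|^2\le B(g_R,g_R)\le(1-\alpha)+2q^2\kappa\|g_R\|^2=(1-\alpha)\big(1+\tfrac12\|g_R\|^2\big).$$
This proves (iii). ∎

[Equation 2 is the value recursion of a walker who may claim sets in decreasing order of index and is rewarded for each claim. It is a multiplicative relative of the sequential selection problem of Samuels and Steele [15]. Comparing excessive majorants by their energy is a classical technique of potential theory [16].]

The next lemma passes from one walk to two. The pair need not move reversibly, because each drop in level is charged to one of the two walks.

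**Lemma 2.** *For a network with $N\ge2$ vertices, $0<\alpha<1$, and an integer $r\ge1$, there are functions $\Phi:V\times V\to(0,1]$ and $g:V\to[1,\infty)$ with $\|g\|^2\le2$ and the following properties.*

(a) *If $\ell(u,v)\le1$, then $\Phi(u,v)=1$.*

(b) *If $\ell(u,v)\ge2$, some matched step satisfies $\alpha\,\mathbb E\,\Phi(u',v')\le\Phi(u,v)$. In a graph, this step comes from a bijection between the neighbors.*

(c) *If $c_r(u)=c_r(v)$, then*
$$\Phi(u,v)\le\sqrt{g(u)g(v)}\,\exp\Big(-\frac r4\sqrt{\frac{1-\alpha}{\log_2N}}\Big).$$

*Proof.* Let $R=r+1$, and let $C_t(u)$ be the set of vertices with color $c_t(u)$. For $2\le t\le R$, define
$$A_t=\{u:\ |C_t(u)|\le\tfrac12|C_{t-1}(u)|\}.$$
Each vertex lies in at most $\kappa=\log_2N$ of these sets. If $\ell(u,v)=t$, then $C_t(u)$ and $C_t(v)$ are disjoint parts of one class of round $t-1$. So at least one of $u,v$ lies in $A_t$.

Take $q$ and $g_1,\dots,g_R$ from Lemma 1, and set $g=g_R$ and
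$$\Phi_t(u,v)=(1-q)^{(t-1)/2}\sqrt{g_t(u)g_t(v)}.$$
Let $\Phi(u,v)=1$ if $\ell(u,v)=0$. Otherwise let $\Phi(u,v)$ be the minimum of $\Phi_t(u,v)$ over $1\le t\le\min(\ell(u,v),R)$. Since $\Phi_1=1$, we get $\Phi\le1$ and (a). Taking $t=R$ and using $1-q\le e^{-q}$ gives (c).

For (b), write $\lambda=\min(\ell(u,v),R+1)\ge2$. Since $c_{\lambda-1}(u)=c_{\lambda-1}(v)$, there is a matched step with $\ell(u',v')\ge\lambda-1$. By the Cauchy–Schwarz inequality, for every $j$,
$$\alpha\,\mathbb E\sqrt{g_j(u')g_j(v')}\le\sqrt{\alpha Pg_j(u)\cdot\alpha Pg_j(v)}.\tag{3}$$
Let $t$ attain the minimum that defines $\Phi(u,v)$.

If $t<\lambda$, then $\Phi(u',v')\le\Phi_t(u',v')$. Equation 3 and (i) give the claim.

If $t=\lambda$, then $2\le t=\ell(u,v)\le R$, and we may assume $u\in A_t$. Now $\Phi(u',v')\le\Phi_{t-1}(u',v')$. By (ii), $\alpha Pg_{t-1}(u)\le(1-q)g_t(u)$. By (i) and monotonicity, $\alpha Pg_{t-1}(v)\le g_t(v)$. Equation 3 therefore yields
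$$\alpha\,\mathbb E\,\Phi(u',v')\le(1-q)^{(t-2)/2}\sqrt{(1-q)g_t(u)g_t(v)}=\Phi(u,v).\qquad∎$$

**2.3. The Square-Root Law.** We now apply the potential to eq 1.

**Theorem 1.** *Let the graphs $G$ and $G'$ together have $N$ vertices and average degree $\bar d$. For $r\ge1$, put*
$$\eta=\exp\Big(-\frac r4\sqrt{\frac{1-\alpha}{\log_2N}}\Big).$$
*The following hold for every graph $G''$.*

(a) *If $u\in G$ and $v\in G'$ satisfy $c_r(u)=c_r(v)$, then for every vertex $z$ of $G''$,*
$$|X(u,z)-X(v,z)|\le\sqrt{2\bar dN}\,\eta.$$

(b) *If $G$ and $G'$ have $n$ vertices each and the same multiset of colors $c_r$, then*
$$\frac1n\,|k_a(G,G'')-k_a(G',G'')|\le\sqrt{2\bar d}\,\eta.$$

*In particular, the same bounds hold for $1-X(u,v)$ and $1-k_a(G,G')/n$, respectively.*

*Proof.* Apply Lemma 2 to the union of $G$ and $G'$. For vertices $u,v$ of the union, put $D(u,v)=\max_z|X(u,z)-X(v,z)|\le1$.

If $\ell(u,v)\ge2$, then $u$ and $v$ have the same label and degree. The bijection of Lemma 2(b) preserves edge labels. It therefore carries each matching in eq 1 for $(u,z)$ to one for $(v,z)$ with the same values of $k_e$, and conversely. As the denominator in eq 1 is at least $\deg u$, we obtain
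$$D(u,v)\le\alpha\,\mathbb E\,D(u',v').$$
Suppose $M=\max(D-\Phi)$ were positive. By Lemma 2(a), it would be attained at a pair of level at least 2. Lemma 2(b) would then give $M\le\alpha M$, a contradiction. Hence $D\le\Phi$.

Next,
$$\sum_ug(u)^2\le\sum_u\deg(u)\,g(u)^2=\bar dN\|g\|^2\le2\bar dN.$$
Together with Lemma 2(c), this proves (a).

For (b), let $\sigma$ be a bijection from $G$ to $G'$ that preserves $c_r$. Transferring matchings along $\sigma$ gives
$$|k_a(G,G'')-k_a(G',G'')|\le\sum_{u\in G}D(u,\sigma u)\le\frac\eta2\sum_{u\in G\cup G'}g(u)\le\frac\eta2\sqrt{N\cdot2\bar dN}=n\sqrt{2\bar d}\,\eta.$$
The last assertion is the case $G''=G'$, with $z=v$ in (a). ∎

**2.4. Nonexpansive Message Passing.** The proof used little of eq 1 beyond its stability. A *scheme of depth $L$* has state sets $S_0,\dots,S_L$ with dissimilarities $\rho_j:S_j\times S_j\to[0,1]$ that vanish on the diagonal. The state $f_0(u)$ is a function of $c_0(u)$, and
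$$f_j(u)=F_j\big(c_0(u),\ f_{j-1}(u),\ \text{the law of }(a,f_{j-1}(u'))\big).$$
The maps $F_j$ are defined for all finitely supported laws. We call the scheme *nonexpansive* if there are $\beta_j\in[0,1]$ such that
$$\rho_j\big(F_j(c,x,\nu),F_j(c,\tilde x,\tilde\nu)\big)\le(1-\beta_j)\,\rho_{j-1}(x,\tilde x)+\beta_j\,\mathbb E\,\rho_{j-1}(y,\tilde y)\tag{4}$$
whenever $(a,y,\tilde y)$ is a random triple in which $(a,y)$ has law $\nu$ and $(a,\tilde y)$ has law $\tilde\nu$.

**Theorem 2.** *Consider a nonexpansive scheme of depth $L$ on a network with $N\ge2$ vertices. For $r\ge1$, put*
$$\theta=\exp\Big(-\frac{r^2}{128\,L\log_2N}\Big).$$

(a) *If $c_r(u)=c_r(v)$, then*
$$\rho_L(f_L(u),f_L(v))\le\sqrt2\,(\mu(u)\mu(v))^{-1/4}\,\theta.$$

(b) *Let $(u,v)$ be a random pair with $c_r(u)=c_r(v)$, such that the laws of $u$ and $v$ average to $\mu$. Then*
$$\mathbb E\,\rho_L(f_L(u),f_L(v))\le\sqrt2\,\theta.$$

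*Proof.* The color $c_L$ determines $f_L$, so we may assume $r<L$. Set $\kappa=\log_2N$, $\gamma=r^2/(128L^2\kappa)<1$, and $\alpha=1/(1+\gamma)$. With $\Phi$ from Lemma 2, we claim that for all pairs and all $j$,
$$\rho_j(f_j(u),f_j(v))\le\alpha^{-j}\Phi(u,v).$$
For pairs of level at most 1, this holds because $\Phi=1$. For the other pairs, the left side vanishes when $j=0$. The inductive step follows from eq 4 and Lemma 2(b), since $(1-\beta_j)+\beta_j/\alpha\le1/\alpha$.

Now $\alpha^{-L}\le e^{\gamma L}$ and $1-\alpha\ge\gamma/2$. For pairs with $c_r(u)=c_r(v)$, Lemma 2(c) gives
$$\rho_L(f_L(u),f_L(v))\le\sqrt{g(u)g(v)}\,\exp\Big(\gamma L-\frac r4\sqrt{\frac{\gamma}{2\kappa}}\Big)=\sqrt{g(u)g(v)}\,\theta.$$
Part (a) follows from $\mu(u)g(u)^2\le2$. Part (b) follows from $\mathbb E\sqrt{g(u)g(v)}\le\langle g,1\rangle\le\sqrt2$. ∎

Three examples show the scope of the theorem.

*Neural Networks with Mean Aggregation.* Let $f_j(u)=\varphi_j(f_{j-1}(u),\mathbb E f_{j-1}(u'))$. Assume that the inputs have diameter at most 1 and that, for some norms and some $\lambda_j>0$,
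$$\|\varphi_j(x,y)-\varphi_j(\tilde x,\tilde y)\|\le\lambda_j\big((1-\beta_j)\|x-\tilde x\|+\beta_j\|y-\tilde y\|\big).$$
By induction, the attainable states of layer $j$ have diameter at most $\Lambda_j=\lambda_1\cdots\lambda_j$. Dividing distances by $\Lambda_j$ makes the scheme nonexpansive. Hence a neural network of this kind that separates two vertices of equal color $c_r$ by a margin $\varepsilon$, in a graph of average degree $\bar d$, must have
$$\Lambda_L\ge\frac{\varepsilon}{\sqrt{2\bar dN}}\exp\Big(\frac{r^2}{128\,L\log_2N}\Big).$$
This holds for every width and every such pair. For a network that keeps pace with color refinement, so that $L=r+1$, the exponent is of order $r/\log N$.

*The Weisfeiler–Lehman Distance* [4]. Let $f_j(u)$ be the law of $f_{j-1}(u')$, and let $\rho_j$ be the transport distance with cost $\rho_{j-1}$. Equation 4 holds with $\beta_j=1$. Suppose that label distances are at most 1, and that two networks give $c_r$ the same law under their stationary distributions. Scale the networks to equal total weight. By Theorem 2(b), their Weisfeiler–Lehman distance of depth $L$ is at most $\sqrt2\,\theta$.

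*The Iteration of Eq 1.* Fix a reference graph $G''$. Let $f_j(u)$ be the row $X^{(j)}(u,\cdot)$ of the $j$th iterate, started at $X^{(0)}=1$, and use the maximum norm. To define $F_j$ for an arbitrary law $\nu$, replace the matching by a partial transport from the measure $\deg(u)\,\nu$ to unit masses on the neighbors of $z$. The degree is read from the label. On graphs this changes nothing, by integrality of the bipartite matching polytope. Pushing a transport forward along $(a,y,\tilde y)$ changes its normalized value by at most $\mathbb E\|y-\tilde y\|_\infty$. So eq 4 holds with $\beta_j=1$.

**2.5. Graph Reduction and Computation in Fewer Rounds.** The conclusions of [1] propose reducing graphs with a dictionary extracted from the data. Merging the vertices of equal color $c_L$ preserves $L$ layers exactly [17]. For approximate preservation, a much earlier round suffices.

**Corollary 1.** *In a network with $n$ vertices, merge each class $C_r(u)$ into one vertex and add up the weights. For every nonexpansive scheme of depth $L$,*
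$$\sum_u\mu(u)\,\rho_L\big(f_L(u),f_L(C_r(u))\big)\le\sqrt2\,\exp\Big(-\frac{r^2}{128\,L\log_2(2n)}\Big).$$

*Proof.* We show by induction that $C_r(u)$ has color $c_t(u)$ for all $t\le r$. The law of the edge label and the previous color after a step from $C_r(u)$ is an average of the corresponding laws of its members, and these laws coincide. Now apply Theorem 2(b) to the union of the two networks. ∎

This reduction needs the whole graph. A single vertex can also use the shorter depth without knowing the graph. Colors are computed by anonymous communication between neighbors [18]. When repeated subterms are shared, $c_r(u)$ has at most $n(r+1)$ subterms that are colors, so all messages have polynomial size.

**Theorem 3.** *Consider a nonexpansive scheme of depth $L$. Let $n\ge2$ and $0<\varepsilon<1$, and suppose that*
$$r=\Big\lceil\sqrt{128\,L\log_2(n(L+2))\,\ln(2n/\varepsilon)}\Big\rceil<L.$$
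*Given $n$ and the color $c_r(u)$ of a vertex in an unknown graph with at most $n$ vertices, one can compute a state $y$ with $\rho_L(f_L(u),y)\le\varepsilon$. The algorithm solves one linear program of size polynomial in $n$ and $r$, and evaluates the scheme on one network with at most $n(r+1)$ vertices.*

*Proof.* Put $\tau_*=c_r(u)$ and $\mathcal C_r=\{\tau_*\}$. Let $\mathcal C_{t-1}$ consist of the colors of round $t-1$ that occur in members of $\mathcal C_t$. Each of these sets has at most $n$ elements. For $\tau\in\mathcal C_t$ and $j\le t$, write $\tau|_j$ for the color of round $j$ obtained by repeatedly taking first components. For $t\ge1$, write $\tau[a,c]$ for the probability of $(a,c)$ recorded in $\tau$.

On the disjoint union of the sets $\mathcal C_t$, we seek symmetric weights $w_a\ge0$ that vanish between colors whose rounds differ by more than one. We require $W(\tau_*)\ge1$, $\sum_\tau W(\tau)\le n^2$, and
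$$\sum_{\sigma:\ \sigma|_{t-1}=c}w_a(\tau,\sigma)=W(\tau)\,\tau[a,c]\tag{5}$$
for all $t\ge1$, $\tau\in\mathcal C_t$, $c\in\mathcal C_{t-1}$, and all edge labels $a$ occurring in $\tau_*$. All these constraints are linear.

They are also feasible. In the true graph, map each vertex $z$ at distance $j\le r$ from $u$ to $c_{r-j}(z)\in\mathcal C_{r-j}$. Let $w_a(\tau,\sigma)$ count the ordered pairs of such vertices that are joined by an edge labeled $a$ and are mapped to $(\tau,\sigma)$. A vertex $z$ at distance less than $r$ has all its neighbors included. If it is mapped to $\tau$, it contributes $\deg(z)\,\tau[a,c]$ to both sides of eq 5. The two inequalities are clear.

Take any solution, delete the colors with $W(\tau)=0$, and label each remaining $\tau$ by $\tau|_0$. We claim that in this network $c_j(\tau)=\tau|_j$ whenever $\tau\in\mathcal C_t$ and $j\le t$. This holds for $j=0$. For $j\ge1$, each neighbor $\sigma$ of $\tau$ belongs to a round at least $t-1\ge j-1$, so $c_{j-1}(\sigma)=\sigma|_{j-1}$ by induction. By eq 5, the law of $(a,\sigma|_{t-1})$ is the one recorded in $\tau$. As $\tau$ is the color of an actual vertex, truncating this law gives the law recorded in $\tau|_j$. This proves the claim, and in particular $c_r(\tau_*)=c_r(u)$.

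Return $y=f_L(\tau_*)$. The union of this network and the true graph has at most $n(L+2)$ vertices and total weight at most $2n^2$. Thus $\mu(u)$ and $\mu(\tau_*)$ are at least $1/(2n^2)$. Theorem 2(a) bounds the error by $2n\theta\le\varepsilon$. ∎

## 3. LOWER BOUNDS

Throughout this section, $k_v=1$ and $k_e$ is the Dirac kernel. As in the construction of Cai, Fürer, and Immerman [19], we hide a difference in linear data attached to the vertices. Here the difference must stay hidden for many rounds and yet be exposed quickly by a random walk.

**3.1. A Shift Register.** Let $e_1,e_2,e_3$ be the nonzero elements of $\Omega=\mathbb F_2^2$. Let $\omega$ be the bilinear form with $\omega(e_i,e_j)=1$ exactly when $i\ne j$. For sequences $x=(x_0,x_1,\dots)$ in $\Omega$, define
$$(s_ix)_j=x_j+\omega(e_i,x_{j+1})\,e_i,\qquad i=1,2,3.$$
Each $s_i$ is a linear involution. Let $p(\delta)$ be the index of the first nonzero entry of $\delta$, with $p(0)=\infty$.

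**Lemma 3.** *For $\delta\ne0$, each $s_i$ changes $p(\delta)$ by at most one. If $p(\delta)\ge1$, exactly two of the three maps lower it. Under independent uniform choices of $i$, the expected number of moves needed to reach $p=0$ is at most $3p(\delta)$.*

*Proof.* Write $p=p(\delta)$. The entries of $s_i\delta$ before index $p-1$ vanish. If $p\ge1$, the entry at $p-1$ is $\omega(e_i,\delta_p)e_i$, which is nonzero exactly when $e_i\ne\delta_p$. Since $s_i$ is an involution, it cannot raise $p$ by more than one either. The drift is thus at most $-1/3$ while $p\ge1$, and optional stopping gives the last claim. ∎

We will replace links between *branch vertices* by paths of $K$ edges. A *crossing* is the part of a random walk that starts at a branch vertex and ends upon reaching the far end of one of its paths. Its mean duration is $K^2$. By symmetry, the path crossed is uniform and independent of the duration.

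**3.2. Graphs of Maximum Degree Three.**

**Theorem 4.** *For integers $m\ge3$ and $K\ge2$, there are graphs $G,G'$ of maximum degree three, with one atom label and at most 26 edge labels, that have the following properties. They have the same number of vertices, at most $3K4^m$. They have the same multiset of colors after $(m-2)K$ rounds. For all $u\in G$, $v\in G'$, and $0<\alpha<1$,*
$$X(u,v)\le6mK^2(1-\alpha).$$

*Proof.* Let $Y$ be the set of nonzero sequences with period $m$. Let $Y'$ be the set of nonzero sequences that vanish from index $m$ on. Both sets have $4^m-1$ elements and are invariant under the $s_i$.

The branch vertices of $G$ are the pairs $(x,b)$ with $x\in Y$ and $b\in\{0,1\}$. For each $x$ and $i$, join $(x,0)$ to $(s_ix,1)$ by a path of $K$ edges. Label its first edge $(\text{first},i,x_0)$, its last edge $(\text{last},i,(s_ix)_0)$, and every other edge by the parity of its position. Construct $G'$ in the same way from $Y'$. At every vertex, the incident edges have distinct labels.

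*Colors.* Pair $x\in Y$ with the $x'\in Y'$ that has the same first $m$ entries. This pairs the branch vertices. Pair the interior vertices by their position on the $i$th paths from $(x,0)$ and $(x',0)$.

Let two walks start at paired vertices and make the same moves. At the first branch vertices they meet, the difference of the two sequences has $p\ge m-1$. Each further branch vertex takes at least $K$ steps to reach and lowers $p$ by at most one. For $(m-2)K$ steps, therefore, $p\ge1$ at all branch vertices met, and the walks see identical labels and degrees. So paired vertices have equal colors after $(m-2)K$ rounds.

*Similarity.* Now let $u$ and $v$ be arbitrary. Run a simple random walk from $u$, and let a shadow from $v$ follow the same edge labels. Let $T$ be the first step that the shadow cannot follow. Unrolling eq 1 gives
$$X(u,v)\le(1-\alpha)\sum_{t\ge0}\alpha^t\Pr(T>t)\le(1-\alpha)\,\mathbb E\,T.$$

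Say that the walk *turns* when it leaves a branch vertex by an edge other than the one on which it arrived. The two labels of a turn can meet only at a branch vertex with the same $b$. After a turn, the walk and a surviving shadow therefore occupy corresponding positions.

The first arrival at a branch vertex takes at most $\max(K^2/4,K)$ steps in expectation. Each later excursion to a branch vertex has mean length $K$ and starts with a turn with probability $2/3$. Thus, after expected time at most $2K^2$, either the shadow has failed or the two stand at $(x,b)$ and $(x',b)$ for some $x\in Y$ and $x'\in Y'$.

The sequence $x$ has a nonzero entry among the indices $m,\dots,2m-1$, where $x'$ vanishes. Hence $p(x-x')\le2m-1$. Each crossing applies a uniform $s_i$ to the difference. By Lemma 3 and Wald's identity, $p=0$ is reached after expected time at most $3(2m-1)K^2$. The shadow then cannot follow the next step. Altogether,
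$$\mathbb E\,T\le2K^2+(6m-3)K^2+1\le6mK^2.\qquad∎$$

Let $r_\varepsilon(n,H)$ be the least $r$ with the following property. Any two graphs of maximum degree at most four, with the same number $n'\le n$ of vertices and the same multiset of colors $c_r$, satisfy $k_a\ge(1-\varepsilon)n'$ for all kernels allowed in Section 2.1.

**Corollary 2.** *For $n\ge2^{16}$, $24\log_2n\le H\le n$, and $0<\varepsilon\le\frac12$,*
$$\tfrac1{44}\sqrt{H\log_2n}\ \le\ r_\varepsilon(n,H)\ \le\ \Big\lceil4\sqrt{H\log_2(2n)}\,\ln(3/\varepsilon)\Big\rceil.$$

*Proof.* The upper bound is Theorem 1(b) with $\bar d\le4$. For the lower bound, apply Theorem 4 with $m=\lfloor\frac14\log_2n\rfloor$ and $K=\lfloor\sqrt{H/(24m)}\rfloor\ge2$. Then $3K4^m\le n$, and $X\le\frac14$ on all pairs. Since $m\ge4$ and $m\ge\frac15\log_2n$, we have
$$(m-2)K\ge\tfrac14\sqrt{Hm/24}\ge\tfrac1{44}\sqrt{H\log_2n}.\qquad∎$$

On these graphs, $L=\lceil2H\rceil$ iterations from $X^{(0)}=1$ give $X^{(L)}(u,v)\le\frac14+e^{-2}<\frac12$, whereas $X^{(L)}(v,v)=1$. In this range, the order $\sqrt{L\log n}$ in Theorem 2(b) is thus optimal. For fixed $\varepsilon<\frac14$, the number of rounds in Theorem 3 is optimal up to a factor $O(\sqrt{\log n})$.

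**3.3. The Exponent.** The bounds for distance in a graph [11, 12] might suggest an estimate $N^{O(1)}\exp(-cr/\sqrt H)$ in Theorem 1(a). No such estimate holds for graphs of unrestricted degree. The following graphs repeatedly discard one part of the register and draw a new one.

**Theorem 5.** *Let $m\ge12$ and $1\le J\le2^m$ be integers, and let $9m\le H\le2^m$. Put $K=\lfloor\sqrt{H/m}\rfloor$ and $r=JmK$. There is a graph with $N$ vertices, where $4m\le\log_2N\le9m$, and with atom and edge labels from fixed alphabets, containing vertices $u,v$ such that $c_r(u)=c_r(v)$ and*
$$1-X(u,v)\ge e^{-86J}\ge\exp\Big(-\frac{516\,r}{\sqrt{H\log_2N}}\Big).$$

*Proof.* Consider the sequences that vanish from index $2m$ on, written $x=(y,z)$ with $y,z\in\Omega^m$. The branch vertices are the pairs $(h,x)$ with height $0\le h\le J$. There are two kinds of oriented links.

- For $i=1,2,3$, there are $m4^m$ *horizontal* links of type $i$ from $(h,x)$ to $(h,s_ix)$.
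- For $h\ge1$ and all $w,y,z\in\Omega^m$, there is one *vertical* link of type 4 from $(h,(y,z))$ to $(h-1,(w,y))$.

Replace each link by a path of $K\ge3$ edges. Label the end edges by the type and by "first" or "last", and the other edges by parity. An end edge at a branch vertex $(0,x)$ also shows $x_0$. Then $16^m\le N\le(J+1)(3m+1)K64^m\le2^{9m}$. Take $u=(J,0)$ and $v=(J,x)$ with $p(x)=1$.

*Colors.* Let two walks use corresponding parallel copies of horizontal links and choose the same new block on vertical links. At branch vertices with difference $\delta$, put $Q=hm+p(\delta)$. A horizontal crossing lowers $Q$ by at most one, and a vertical crossing does not lower it. All labels agree while $Q\ge1$. Initially $Q=Jm+1$, so $c_r(u)=c_r(v)$.

*Similarity.* Couple two walks by the optimal assignments in eq 1, and let $T$ be the first step on which their edge labels differ. Until then, they have the same height and the same position on links of equal type and orientation. Their degrees agree, so eq 1 gives $1-X(u,v)=\mathbb E\,\alpha^T$.

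Suppose the walks are at branch vertices of height $h\ge1$ with difference $\delta\ne0$. Call the next phase *good* if the first walk makes $j$ horizontal crossings, where $12m\le j<24m$, whose maps bring $p(\delta)$ below $m$, and then crosses downward. After a good phase, either $T$ has occurred or the walks are at height $h-1$ with a nonzero difference. This is true whichever new block the second walk chooses.

We bound the probability of a good phase. By Lemma 3, one horizontal crossing satisfies
$$\mathbb E\,2^{p'/2}\le\tfrac{2\sqrt2}{3}\,2^{p/2}+\sqrt2.$$
Since $(2\sqrt2/3)^{12}<\frac12$ and $p<2m$, after $j\ge12m$ such crossings we have $\mathbb E\,2^{p/2}<26$. Hence $\Pr(p\ge m)<\frac12$. A crossing is vertical with probability at most $1/(3m+1)$ and downward with probability at least $1/(6m+2)$. So a phase is good with probability at least
$$\frac12\cdot\frac{12m}{6m+2}\Big(1-\frac1{3m+1}\Big)^{24m}\ge e^{-9}.$$

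At height 0, call the phase good if at most $12m$ crossings, all horizontal, lead to $p=0$. The next step then produces different labels. By Lemma 3 and Markov's inequality, this has probability at least $e^{-4}/2\ge e^{-9}$.

Given its crossing types, a good phase, including that last step, has expected duration at most $24mK^2\le24H$. Also $\alpha^H\ge\frac14$. Applying Jensen's inequality in each of the $J+1$ phases gives
$$\mathbb E\,\alpha^T\ge\big(e^{-9}4^{-24}\big)^{J+1}\ge e^{-86J}.$$
Finally, $J\le2r/\sqrt{mH}\le6r/\sqrt{H\log_2N}$. ∎

For $J=2^m$, a prefactor polynomial in $N$ is negligible. The exponent in Theorem 1(a) is therefore optimal up to a constant factor.

## 4. CONCLUSIONS

We have determined how much depth iterative graph similarity gains as $\alpha$ approaches 1. At fixed precision, for bounded degree and $24\log_2n\le H\le n$, it sees $\Theta(\sqrt{H\log n})$ rounds of color refinement in the worst case, although the iteration runs for order $H$ steps. The upper bound applies to every pair of undirected graphs. It extends to all nonexpansive averaging schemes, for which it yields reduced graphs and an algorithm with almost quadratically fewer rounds.

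Both structural assumptions are needed. On a directed path, a scheme that copies the state of the successor detects a marked vertex at distance $r$ in $r$ steps. On an undirected path, taking the maximum over the neighbors does the same.

The results are asymptotic, and we have not optimized the constants. For drug-sized molecules and moderate $\alpha$, the elementary bound $\alpha^r$ can be the better one. Theorem 3 does not reduce the total work of solving eq 1, and we have not addressed positive semidefiniteness. It remains open whether Theorem 5 holds at bounded degree, and whether the linear program in Theorem 3 can be replaced by an explicit recurrence with short messages.

## REFERENCES AND NOTES

(1) Rupp, M.; Proschak, E.; Schneider, G. Kernel approach to molecular similarity based on iterative graph similarity. *J. Chem. Inf. Model.* **2007**, *47*, 2280–2286.

(2) Fröhlich, H.; Wegner, J.; Sieker, F.; Zell, A. Optimal assignment kernels for attributed molecular graphs. *Proc. ICML* **2005**, 225–232.

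(3) Desharnais, J.; Gupta, V.; Jagadeesan, R.; Panangaden, P. Metrics for labelled Markov processes. *Theor. Comput. Sci.* **2004**, *318*, 323–354.

(4) Chen, S.; Lim, S.; Mémoli, F.; Wan, Z.; Wang, Y. Weisfeiler-Lehman meets Gromov-Wasserstein. *Proc. ICML* **2022**.

(5) Shervashidze, N.; Schweitzer, P.; van Leeuwen, E. J.; Mehlhorn, K.; Borgwardt, K. Weisfeiler-Lehman graph kernels. *J. Mach. Learn. Res.* **2011**, *12*, 2539–2561.

(6) Morris, C.; et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *Proc. AAAI* **2019**.

(7) Xu, K.; Hu, W.; Leskovec, J.; Jegelka, S. How powerful are graph neural networks? *Proc. ICLR* **2019**.

(8) Krebs, A.; Verbitsky, O. Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. *Proc. LICS* **2015**; arXiv:1407.3175.

(9) Sachdeva, S.; Vishnoi, N. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.* **2014**, *9*, 125–210.

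(10) Bianchi, F. M. Reachability is not enough: Diagnosing long-range behavior in GNNs. arXiv:2609.33674, **2026**.

(11) Varopoulos, N. Long range estimates for Markov chains. *Bull. Sci. Math.* **1985**, *109*, 225–252.

(12) Carne, T. K. A transmutation formula for Markov chains. *Bull. Sci. Math.* **1985**, *109*, 399–405.

(13) Di Giovanni, F.; et al. How does over-squashing affect the power of GNNs? *Trans. Mach. Learn. Res.* **2024**; arXiv:2306.03589.

(14) Hopcroft, J. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*; Academic Press: New York, 1971; pp 189–196.

(15) Samuels, S.; Steele, J. M. Optimal sequential selection of a monotone sequence from a random sample. *Ann. Probab.* **1981**, *9*, 937–947.

(16) Fukushima, M.; Oshima, Y.; Takeda, M. *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed.; De Gruyter: Berlin, 2011.

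(17) Bollen, J.; Steegmans, J.; Van den Bussche, J.; Vansummeren, S. Learning graph neural networks using exact compression. *Proc. GRADES-NDA* **2023**.

(18) Angluin, D. Local and global properties in networks of processors. *Proc. STOC* **1980**, 82–93.

(19) Cai, J.-Y.; Fürer, M.; Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica* **1992**, *12*, 389–410.
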